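# Stability of Networks of GPU-Based Inference Servers with Dynamic Batching: A Sharp Total-Load Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

An inference job often visits several GPU servers, and it may visit a server more than once. Consider a server that takes all waiting jobs as one batch, with a processing time affine in the batch size. In isolation, it is stable whenever its load is below one. We ask whether this remains true in a network of such servers with Poisson arrivals, one job class, and Markov routing. With unlimited batch sizes, the answer is no.

We first show that a network whose loads are all below one is stable if the loads sum to less than one, if its feedback is weak in a spectral sense, or if it is a ring of equally fast servers. We then give a stable ring of three servers in which the number of jobs tends to infinity after two of the servers are made faster. We further show that the total-load condition is sharp. For every $n\ge3$ there are unstable networks of $n$ servers with total load arbitrarily close to one, and for large $n$ every individual load can be arbitrarily small. A sufficiently large finite maximum batch size restores stability, but in these networks the mean latency diverges as that maximum is raised.

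## 1 Introduction

Many inference applications are built from several deep neural networks running on different GPUs [1]. The output of one model is the input of the next, and a job may be sent back for a retry or a further iteration. Each GPU combines its waiting jobs into batches, because larger batches are processed more efficiently.

Inoue [2] modeled one such GPU as a queue in which an idle server takes all waiting jobs and processes a batch of size $b$ in time $\alpha b+\tau_0$. With arrival rate $\lambda$, this queue is stable when $\rho=\lambda\alpha<1$. Inoue bounded its mean latency in closed form and showed that its energy efficiency increases with the load. He also found numerically that the bound approximates the latency of a server with a large finite maximum batch size. Later work on this model includes the optimization of the batching rule [3] and an extension to language models [4].

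The stability of queueing networks has a long literature. With one job class per server and jobs served one at a time, a network is stable under mild conditions when every load is below one [5, 6]. This can fail when a server handles several classes [7, 8]. It can fail under first-come-first-served service at arbitrarily small loads [9], and stability in multiclass models need not be monotone in the service times [10].

For networks of batch servers, product forms are known under special service rules [11]. The closest studies to ours concern bounded batches. Dai and Li [12] convert stable dispatch policies into stable batch policies. Dai, Deng, Li, and Peng [13] prove that work-conserving batching is throughput-optimal in acyclic networks of language-model servers, and they give a multiclass counterexample with cyclic routing, modeled on [8]. We know of no study of networks of the servers in [2].

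The purpose of this paper is to decide whether $\rho_i<1$ at every server $i$ is enough for such a network. There is reason to expect so. There is one job class, no server idles while a job waits for it, and a server becomes more efficient as its backlog grows. Nevertheless, for unlimited batch sizes we prove the following.

- The network is stable if $\sum_i\rho_i<1$. Two other sufficient conditions cover all feed-forward networks and all rings of equally fast servers with loads below one (Theorem 1).
- A stable ring of three servers can become unstable when two servers are made faster (Theorem 2).
- The constant in $\sum_i\rho_i<1$ cannot be increased for any number $n\ge3$ of servers (Theorem 3). In the worst case, therefore, $n$ servers can carry only as much total load as one.

We also show how the instability appears under a finite maximum batch size (Theorem 4).

The key observation is that a server holds all jobs of a batch until the last one is finished. A large batch thus starves the downstream servers. The resulting loss of capacity persists if batches keep merging, and a merger needs only that two batches reach a server while it is busy. Our proofs use two standard schemes: a drift criterion on the fluid scale [6, 8] and an induction over growing cycles [8, 9]. The new ingredients are the estimates for held jobs and the two merging mechanisms.

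Section 2 defines the network, and Section 3 contains the theorems and proofs. Section 4 evaluates the results on examples, and Section 5 lists the questions that remain.

## 2 Model

There are $n$ servers with infinite buffers. External jobs arrive at server $i$ according to independent Poisson processes of rates $\lambda_i\ge0$. A job completed at server $i$ moves to server $j$ with probability $p_{ij}$ and leaves with probability $1-\sum_jp_{ij}$, independently of everything else. Let $P=(p_{ij})$. All vectors are columns, and vector inequalities are componentwise.

Whenever server $i$ is idle and jobs are waiting for it, it takes all of them as one batch. A batch of size $b$ is released after time
$$\alpha_ib+\tau_i,\qquad \alpha_i>0,\quad\tau_i\ge0.$$
Jobs released at a given instant are routed before new batches are formed at that instant. We put $\mu_i=1/\alpha_i$ and define the flow rates and loads by
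$$\Lambda=\lambda+P^{\top}\Lambda,\qquad \rho_i=\Lambda_i\alpha_i .$$
The following assumption holds throughout.

**Assumption 1.** (i) The spectral radius of $P$ is less than one, and $\Lambda_i>0$ for all $i$. (ii) $\rho_i<1$ for all $i$.

The numbers of waiting jobs, the sizes of the batches in service, and their residual times form a Markov process. Let $Q_i(t)$ be the number of jobs at server $i$, waiting or in service, and let $L(t)=\sum_iQ_i(t)$.

**Definition 1.** The network is *stable* if the mean time to reach the empty state is finite from every initial state. It is *unstable* if $L(t)\to\infty$ almost surely from every initial state.

A stable network regenerates when it empties, so it has a stationary distribution.

By a *ring* we mean the following network. External jobs arrive only at server 1, at a rate that we simply denote by $\lambda$. They visit servers $1,2,\ldots,n$ in order, and then return to server 1 with probability $p<1$. In a ring, $\rho_i=\lambda\alpha_i/(1-p)$.

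## 3 Queueing Analysis

### 3.1 Preliminaries

**Lemma 1.** *For every $K$ there are $t_K,c_K>0$ such that, from any state with $L\le K$, the network is empty at time $t_K$ with probability at least $c_K$.*

*Proof.* By Assumption 1 (i), each job leaves within $n$ services with probability bounded away from zero. Suppose that all jobs do so and that no external job arrives. Then at most $nK$ batches are processed, and some batch is in service until the network empties. We may therefore take $t_K=nK\max_i(\alpha_iK+\tau_i)$. ∎

Consider an initial state with $L(0)=N$, and fix a constant $H>0$. Let $A_i(t)$ count the external arrivals at server $i$, and let $D_i(t)$ count the jobs completed there. Let $R_{ij}(k)$ be the number of jobs sent to $j$ among the first $k$ completed at $i$. Note that $D_i(t)\le N+\mu_it$. Define $\mathcal G$ as the event that, for all $i$ and $j$,
$$
|A_i(t)-\lambda_it|\le N^{2/3}\ \ (t\le HN),\qquad |R_{ij}(k)-p_{ij}k|\le N^{2/3}\ \ (k\le(1+\mu_iH)N).
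$$
Kolmogorov's maximal inequality gives
$$\Pr(\mathcal G^c)=O(N^{-1/3}).\tag{1}$$
We write $a\lesssim b$ if $a\le b+CN^{2/3}$, where $C$ depends only on the network and $H$. We write $a\simeq b$ if $a\lesssim b$ and $b\lesssim a$.

We regard a batch of size $b$ as a setup of length $\tau_i$ followed by a *productive* period of length $\alpha_ib$. Let $T_i(s,t)$ be the productive time of server $i$ in $[s,t]$. Let $h_i(t)$ be $\mu_i$ times the productive time already spent on the current batch, with $h_i(t)=0$ for an idle server. Thus $h_i$ measures the jobs that are processed but still held. Define
$$
x=(I-P^{\top})^{-1}Q,\qquad y=x-h,\qquad v=(I-P^{\top})y=Q-h+P^{\top}h .
$$
Since $(I-P^\top)^{-1}\ge I$ entrywise, we have
$$0\le Q-h\le v\le y\le x=Q+P^{\top}x.\tag{2}$$
We call server $i$ *light* at time $t$ if $Q_i(t)<2N^{2/3}$.

**Lemma 2.** *On $\mathcal G$, for $0\le s\le t\le HN$,*
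$$x_i(t)-x_i(s)\simeq\Lambda_i(t-s)-\bigl(D_i(t)-D_i(s)\bigr),\tag{3}$$
$$y_i(t)-y_i(s)\simeq\Lambda_i(t-s)-\mu_iT_i(s,t),\tag{4}$$
$$v_j(t)-v_j(s)\simeq\lambda_j(t-s)+\sum_ip_{ij}\mu_iT_i(s,t)-\mu_jT_j(s,t).\tag{5}$$
*Moreover, the total time in $[0,HN]$ during which a given server is neither light nor productive is $O(N^{1/3})$.*

*Proof.* On $\mathcal G$ we have $Q(t)\simeq Q(0)+\lambda t-(I-P^\top)D(t)$, which gives (3). The identity $D_i(t)-D_i(s)=\mu_iT_i(s,t)+h_i(s)-h_i(t)$ gives (4). Multiplying (4) by $I-P^\top$ gives (5).

A server that is neither light nor productive is in a setup, and either its current batch or its next batch has at least $N^{2/3}$ jobs. Each such batch lasts at least $\alpha_iN^{2/3}$, so only $O(N^{1/3})$ of them are involved. Each accounts for at most two setups. ∎

In particular, $T_i(s,t)\simeq t-s$ if server $i$ is never light in $(s,t)$. By the *last* time at which a condition holds, we mean any such time within distance one of the supremum. This convention changes only the constants in $\lesssim$.

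**Lemma 3.**

*(i) Suppose that, for some $H$, we have $L(HN)\le N/2$ on $\mathcal G$ for all initial states with $N$ large. Then the network is stable.*

*(ii) Let $\mathcal S$ be a set of states, and let $H>0$ and $\gamma>1$. Suppose that states of $\mathcal S$ with arbitrarily large $L$ are reached from the empty state with positive probability. Suppose also that, from every state of $\mathcal S$ with $N$ large, on $\mathcal G$ the process reaches a state of $\mathcal S$ with $L\ge\gamma N$ by time $HN$, without emptying. Then the network is unstable.*

*Proof.* (i) We always have $L(HN)\le N+\sum_iA_i(HN)$. By (1) and the Cauchy–Schwarz inequality, $\mathrm E[L(HN)]\le3N/4$ for all $N$ above some $K$. Observe the process at the times $t_0=0$ and $t_{l+1}=t_l+HL(t_l)$, until $L(t_l)\le K$. Summing the geometric series shows that this takes mean time at most $4HN$.

By Lemma 1, the network then empties within time $t_K$ with probability at least $c_K$. The mean number of jobs after this trial is at most $K+t_K\sum_i\lambda_i$. Hence the number of trials has a geometric tail, and the mean time between trials is bounded.

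(ii) Apply the hypothesis repeatedly, using the strong Markov property. By (1), the probability that some step fails is at most $\sum_{l\ge0}O((\gamma^lN)^{-1/3})$, which is less than one for large $N$. If no step fails, the steps fill the whole time axis, because only finitely many jobs arrive in finite time.

An excursion from the empty state is therefore infinite with positive probability. Almost surely, the network is never empty after some finite time. On the event $\{\liminf_tL(t)\le K\}$, however, Lemma 1 and the conditional Borel–Cantelli lemma give arbitrarily late visits to the empty state. This event thus has probability zero for every $K$. ∎

### 3.2 Sufficient Conditions for Stability

**Theorem 1.** *Under Assumption 1, the network is stable if any one of the following holds:*

*(a) $\sum_i\rho_i<1$.*

*(b) The matrix $\bigl((1+\rho_i)p_{ij}\bigr)_{i,j}$ has spectral radius less than one.*

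*(c) $\mu_j\ge\lambda_j+\sum_i\mu_ip_{ij}$ for every $j$.*

*Proof.* We verify the hypothesis of Lemma 3 (i), working on $\mathcal G$ with $N$ large. Choose $C_0\ge1$, depending only on $P$, such that $x_i(0)\le C_0N$ for all $i$.

*Case (a).* Let $U=\sum_i\alpha_iy_i\ge0$. Suppose that at each time in $(s,t)$ some server is not light. Then Lemma 2 gives
$$U(t)\lesssim U(s)-\Bigl(1-\sum_i\rho_i\Bigr)(t-s).\tag{6}$$
Take $H>C_0\sum_i\alpha_i/(1-\sum_i\rho_i)$. By (6), there is a time in $[0,HN]$ at which all servers are light. Let $s$ be the last one. Then $U(s)\simeq0$, so (6) gives $HN-s\simeq0$. Hence $L(HN)\simeq0$.

*Cases (b) and (c).* In case (b), put $z=y$ and $M=P^\top\mathrm{diag}(1+\rho_i)$. In case (c), put $z=v$ and $M=P^\top$. In both cases $M$ is nonnegative and has spectral radius less than one. Set $z_i(u)=C_0N$ for $u<0$.

Let $b_i(t)$ and $\sigma_i(t)$ be the size and starting time of the batch in service at server $i$ at time $t$. For an idle server, put $b_i(t)=0$ and $\sigma_i(t)=t$. We claim that
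$$b_i(t)\le z_i(\sigma_i(t)),\tag{7}$$
$$z_j(t)\lesssim z_j(s)\quad\text{if $j$ is never light in }(s,t),\tag{8}$$
$$z_j(s)\lesssim\sum_iM_{ji}\,z_i(\sigma_i(s))\quad\text{if $j$ is light at time }s.\tag{9}$$

When a batch starts, $h_i=0$ and $Q_i=b_i$, so (7) follows from (2). A batch started before time 0 has at most $N$ jobs, so (7) holds for it too.

Inequality (8) follows from (4) and $\rho_j<1$ in case (b). It follows from (5) and the hypothesis in case (c).

For (9) in case (c), a light server satisfies $v_j\lesssim\sum_ip_{ij}h_i\le\sum_ip_{ij}b_i$, and we apply (7). In case (b), a light server satisfies $y_j\lesssim\sum_ip_{ij}x_i$ by (2). With $\sigma=\sigma_i(s)\geq0$, (3) and (7) give
$$x_i(s)\lesssim x_i(\sigma)+\Lambda_i\alpha_ib_i(s)\le(1+\rho_i)z_i(\sigma).$$
If $\sigma<0$, the same final bound follows by starting from time 0. This proves (9).

Let $\bar z_i(t)=\sup\{z_i(u):t\le u\le HN\}$, and let $\bar z^*=\bar z(-1)$. Apply (8) from the last light time, or from time 0 if there is none, and then apply (9). We obtain
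$$\bar z^*\lesssim C_0N\mathbf 1+M\bar z^*.$$
Since $(I-M)^{-1}\ge0$, it follows that $\bar z^*\le C_1N\mathbf 1$, with $C_1$ independent of $H$. The batch sizes, by (7), and the components of $y=(I-P^\top)^{-1}v$ are then also at most a constant times $N$.

By (4), $y_j\ge0$ decreases at rate $\mu_j-\Lambda_j>0$ while server $j$ is not light. Hence there is a constant $C_2$, independent of $H$, with two properties:

- Every batch started by time $HN$ lasts less than $C_2N$.
- Every server is light at some time in each subinterval of $[0,HN]$ of length $C_2N$.

Now (8) and (9) yield
$$\bar z(t+2C_2N)\lesssim M\bar z(t),\qquad 0\le t\le(H-2C_2)N.$$
Choose $l$ with $2C_1\mathbf 1^\top M^l\mathbf 1\le1/4$, and take $H=2(l+1)C_2$. By (2) and (7),
$$Q_i(HN)\le z_i(HN)+z_i(\sigma_i(HN))\le2\bar z_i(2lC_2N)\lesssim2C_1N(M^l\mathbf 1)_i .$$
Therefore $L(HN)\lesssim N/4$, which completes the proof. ∎

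**Corollary 1.** *Under Assumption 1, every feed-forward network is stable, and so is every ring with $\alpha_1=\cdots=\alpha_n$.*

*Proof.* In a feed-forward network, the matrix in (b) is nilpotent. In the ring, (c) reduces to $\mu_1\ge\lambda+p\mu_1$, that is, $\rho_1\le1$. ∎

### 3.3 Instability Caused by Faster Servers

Condition (c) says that each server can keep up with the servers that feed it when they run at full speed. Making a server faster can violate this condition, and it can also destroy stability.

**Theorem 2.** *Consider a ring of three servers with $p=4/5$, $61/320<\lambda<1/5$, and arbitrary $\tau_1,\tau_2,\tau_3\ge0$. It is stable for $(\alpha_1,\alpha_2,\alpha_3)=(1,1,1)$. It is unstable for $(\alpha_1,\alpha_2,\alpha_3)=(1,0.6,0.6)$, although the loads are then $(5\lambda,3\lambda,3\lambda)$, all below one.*

*Proof.* The first claim is a case of Corollary 1.

For the second, let $S(F,G)$ be the state in which server 1 has just started a batch of size $F$, server 2 has just started a batch of size $G$, and there are no other jobs. Start from $S(F,G)$ with $F$ large and $g=G/F\in[0.785,0.8]$, and work on $\mathcal G$ with $H=2$. Measure time and numbers of jobs in units of $F$, and put
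$$u=0.8g+\lambda\in(0.818,\,0.84).$$
We show that the network follows the schedule in Table 1, up to errors of order $F^{-1/3}$. Each comparison of times below has a margin that does not depend on $F$, so these errors do not change the order of the events compared.

**Table 1.** One cycle of the unstable ring.

| Batch | Size | Server 1 | Server 2 | Server 3 |
|---|---|---|---|---|
| I | $g$ | – | $[0,\,0.6g]$ | $[0.6g,\,1.2g]$ |
| II | $1$ | $[0,\,1]$ | $[1,\,1.6]$ | $[1.6,\,2.2]$ |
| III | $u$ | $[1,\,1+u]$ | $[1+u,\,1+1.6u]$ | $[1+1.6u,\,1+2.2u]$ |
| IV | $1.2\lambda$ | in pieces, by $2.2$ | $[1+1.6u,\,1+1.6u+0.72\lambda]$ | $[1+2.2u,\,1+2.2u+0.72\lambda]$ |
| V | $0.8$ | $[2.2,\,3]$ | starts at $3$ | – |

Batch I leaves server 3 at time $1.2g\le0.96$, while server 1 is still processing II. Thus II never waits. The next batch III at server 1 consists of $0.8g$ returning jobs and $\lambda$ external jobs. Batch III never waits at servers 2 and 3 either, because $1+u>1.6$ and $1+1.6u>2.3$.

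From time 1 until II leaves server 3, server 1 receives only external jobs. By Lemma 2, $Q_1-h_1$ decreases at rate $1-\lambda$ in this interval whenever server 1 is not light. It starts at $u<1.2(1-\lambda)$, so the server becomes light within the interval. Applying the same estimate from the last light time shows that $Q_1-h_1$ is negligible just before II leaves server 3.

At that moment, both the number of jobs waiting at server 1 and the residual time of its batch are negligible. Consequently, the $0.8$ jobs returning from II start at time $2.2$, as batch V. Apart from a negligible number included in V, the $1.2\lambda$ external jobs that arrived in $[1,2.2]$ have left server 1 by then. They reach server 2 while it is processing III, so they merge into the single batch IV.

Batch IV leaves server 2 before time $2.5$. It waits at server 3 for III, which finishes at $1+2.2u>2.79$. It leaves server 3 at
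$$1+2.2u+0.72\lambda<2.992 .$$
Thus III and IV both return while server 1 is processing V, and they merge. When V is completed, the state is exactly of the form $S(F',G')$, where
$$
\frac{F'}F=0.8(u+1.2\lambda)+0.8\lambda+O(F^{-1/3})=0.64g+2.56\lambda+O(F^{-1/3}),\qquad\frac{G'}F=0.8+O(F^{-1/3}).
$$

Let $\gamma_\lambda$ be the positive root of
$$\gamma^2=2.56\lambda\gamma+0.512.\tag{10}$$
For $61/320<\lambda<1/5$ we have $1<\gamma_\lambda<1.016$. The map $\psi(g)=0.8/(0.64g+2.56\lambda)$ has the fixed point $g_\lambda=0.8/\gamma_\lambda\in(0.787,0.8)$. At this point $|\psi'|=0.512/\gamma_\lambda^2<1$, and the limiting ratio $(F'+G')/(F+G)$ equals $\gamma_\lambda$.

Hence there is a closed interval $J\subset(0.785,0.8)$ around $g_\lambda$ that $\psi$ maps into its interior, and on which this ratio exceeds a constant greater than one. The set $\mathcal S=\{S(F,G):G/F\in J\}$ satisfies the second hypothesis of Lemma 3 (ii).

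For the first hypothesis, start from the empty state and let $G$ be large. With positive probability, $G$ jobs arrive while server 1 processes the first job. Also with positive probability, $F$ jobs arrive while server 1 processes these $G$ jobs, and the first job leaves the network. The resulting state is $S(F,G)$. ∎

### 3.4 Sharpness of the Total-Load Condition

In Theorem 2, the servers still work in parallel most of the time. We next construct a network in which almost all jobs travel in one batch, so that the servers effectively work one at a time. A small part of the batch arrives early at the first server. It keeps that server busy long enough for the remaining jobs to gather in the buffer.

**Theorem 3.** *Let $r_1,\ldots,r_m\in(0,1)$ be not all equal, with $r:=\sum_ir_i>1$, and let $\varepsilon>0$. There are arrival rates, routing probabilities, and values $\alpha_i$ for $m+1$ servers with the following properties. Of these servers, $m$ have loads $r_1,\ldots,r_m$, the remaining one has load below $\varepsilon$, and the network is unstable for every choice of the $\tau_i\ge0$.*

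*Proof.* Relabel so that $r_1>r_m$, and fix $\theta$ with $1<\theta<r_1/r_m$. The servers are $0,1,\ldots,m$. For a small $\delta>0$, put
$$\lambda_1=\delta^2,\qquad p_{i,i+1}=1\ \ (0\le i<m),\qquad p_{m,1}=\delta,\qquad p_{m,0}=1-\delta-\delta^2,$$
with all other rates and probabilities equal to zero. Put $\alpha_0=\delta^{3/2}$ and $\alpha_i=r_i$ for $i\ge1$. Then $\Lambda_i=1$ and $\rho_i=r_i$ for $i\ge1$, while $\rho_0<\delta^{3/2}$.

Let $\mathcal S$ consist of the states in which server 1 has just started a batch and at most $\theta\delta L$ jobs lie outside that batch. Such states with arbitrarily large $L$ are reached from the empty state when many jobs arrive during the first service.

Start in $\mathcal S$ and work on $\mathcal G$ with $H=m+1$. Below, the constants in $O(\cdot)$ depend only on $r_1,\ldots,r_m$ and $\theta$. We first take $\delta$ small. We then take $N$ so large that the setup times and the errors allowed by $\mathcal G$ are below $\delta^3N$.

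Call the jobs of the initial batch at server 1 *major*, the other initial jobs *minor*, and later external arrivals *new*. There are at most $\theta\delta N$ minor jobs and $O(\delta^2)N$ new jobs. In particular, a batch without major jobs lasts $O(\delta)N$.

*Step 1: The major jobs pass through servers $1,\ldots,m$.* They stay together, although other jobs may join their batch. At server $i$ they wait $O(\delta)N$ and are processed for $(r_i+O(\delta))N$. Let $[s,t_1]$ be their processing interval at server $m$. Then
$$t_1=(r+O(\delta))N,\qquad t_1-s=(r_m+O(\delta))N.$$

Server $m$ releases nothing in $(s,t_1)$. A job that is at one of the servers $0,\ldots,m-1$ at time $s$ spends at most two batch durations at each server. It therefore reaches server $m$ by time $s+O(\delta)N<t_1$. Just before $t_1$, then, server 0 is empty, servers $1,\ldots,m-1$ contain only new jobs, and all remaining minor jobs are at server $m$.

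*Step 2: A small batch blocks server 1.* At time $t_1$, server $m$ sends $(\delta+O(\delta^2))N$ jobs to server 1. It sends $(1+O(\delta))N$ jobs to server 0, which holds them for at least $\delta^{3/2}N/2$.

Any batch in service at server 1 consists of new jobs, so the next batch there starts by time $t_1+O(\delta^2)N$. We call it the *blocking batch*. It starts before server 0 releases anything. Besides the jobs sent directly at time $t_1$, it can contain only new jobs and jobs completed at server $m$ after $t_1$. The latter number $O(\delta^2)N$, because server $m$ has had only time $O(\delta^2)N$ to process them.

The blocking batch thus has size $(\delta+O(\delta^2))N$, and it ends at
$$t_2=t_1+\bigl(r_1\delta+O(\delta^2)\bigr)N.\tag{11}$$

*Step 3: The other jobs merge behind it.* The minor jobs still waiting at server $m$ start service at time $t_1$, in a batch of size at most $(\theta\delta+O(\delta^2))N$. Any job spends only $O(\delta^{3/2})N$ at server 0. Hence every major or minor job that has not left the network is at server 1 by time
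$$t_1+\bigl(r_m\theta\delta+O(\delta^{3/2})\bigr)N.$$
Since $r_m\theta<r_1$, this is earlier than $t_2$ by (11).

The batch that server 1 starts at time $t_2$ therefore contains all jobs except those of the blocking batch and some new jobs. The number of exceptions is at most
$$(\delta+O(\delta^2))N\le\theta\delta N.\tag{12}$$

*Step 4: The number of jobs has grown.* A job that leaves server $m$ before $t_1$ and returns to server 1 is behind the major jobs, and it cannot overtake them. A job that leaves server $m$ during $[t_1,t_2]$ cannot leave server 1 before $t_2$. During $[0,t_2]$, each major job is therefore completed at server $m$ once, and each other job at most twice.

Server $m$ thus completes at most $(1+O(\delta))N$ jobs, and at most $\delta^2(1+O(\delta))N$ jobs leave the network. Meanwhile $\delta^2(r+O(\delta))N$ jobs arrive. For small $\delta$ it follows that
$$L(t_2)\ge\Bigl(1+\frac{(r-1)\delta^2}{2}\Bigr)N.$$
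Together with (12), this shows that the state at time $t_2$ belongs to $\mathcal S$. The network has not emptied, so Lemma 3 (ii) applies. ∎

**Corollary 2.** *For every $n\ge3$ and $\varepsilon>0$, there is an unstable network of $n$ servers that satisfies Assumption 1 and*
$$\sum_i\rho_i<1+\varepsilon,\qquad\max_i\rho_i<\frac1{n-1}+\varepsilon.$$

*Proof.* Apply Theorem 3 with $m=n-1$, distinct $r_i$ slightly above $1/m$, and a sufficiently small load at server 0. ∎

**Remark 1.** Theorems 1 (a) and 3 together identify a threshold. Fix loads $r_1,\ldots,r_m<1$, not all equal, and allow one further server with a sufficiently small load. If $\sum_ir_i<1$, every network with these loads is stable. If $\sum_ir_i>1$, some network with these loads is unstable, however small a bound is placed on the extra load.

### 3.5 Finite Maximum Batch Size

Suppose now that an idle server takes at most $b_{\max}$ of its waiting jobs, oldest first. Stability is then to be expected from [6, 12], and we include a short proof for our model. The point of the next theorem is its second assertion.

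**Theorem 4.** *The network with maximum batch size $b_{\max}$ is stable if*
$$\frac{b_{\max}}{\alpha_ib_{\max}+\tau_i}>\Lambda_i\quad\text{for all }i,\tag{13}$$
*which holds for all large $b_{\max}$ by Assumption 1. If the network with unlimited batches is unstable, then the stationary number of jobs tends to infinity in probability as $b_{\max}\to\infty$, and the mean latency tends to infinity.*

*Proof.* Lemmas 1 and 3 (i) and relation (3) hold with the same proofs, and $t_K$ and $c_K$ do not depend on $b_{\max}$. For large $N$, a server that is not light starts only full batches. By (3) and (13), $x_j$ then decreases at a positive rate. At a light time, $x_j\lesssim\sum_ip_{ij}x_i$. The argument for Theorem 1 (b) therefore applies with $z=x$, $M=P^\top$, and $\sigma_i(t)$ replaced by $t$. This proves stability.

Next, start both versions of the network empty, with the same arrivals and routing sequences. They agree until more than $b_{\max}$ jobs have arrived. With positive probability, the first busy period of the unlimited network never ends. On this event, the busy period of the limited network lasts at least until the $b_{\max}$th arrival. Its mean therefore tends to infinity with $b_{\max}$.

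An empty period has mean $1/\sum_i\lambda_i$, so the stationary probability $\Pr(L=0)$ tends to zero. Stationarity and Lemma 1 give $\Pr(L=0)\ge c_K\Pr(L\le K)$. Hence $\Pr(L\le K)\to0$ for every $K$. The claim about the mean latency follows from Little's law. ∎

## 4 Numerical Evaluation

The values in this section are computed from the formulas above, without simulation or measurement.

Table 2 describes the growing cycle of Theorem 2 in the limit of large backlogs, at $g=g_\lambda$. The growth factor $\gamma_\lambda$ is given by (10). A cycle lasts $3F$ and adds $(\gamma_\lambda-1)(1+g_\lambda)F$ jobs. The fraction of the input that accumulates is therefore $(\gamma_\lambda-1)(1+g_\lambda)/(3\lambda)$.

**Table 2.** The ring with $(\alpha_1,\alpha_2,\alpha_3)=(1,0.6,0.6)$ and $p=0.8$.

| $\lambda$ | $\rho_1$ | $\rho_2=\rho_3$ | Growth factor per cycle | Input that accumulates |
|---|---|---|---|---|
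| 0.191 | 0.955 | 0.573 | 1.0006 | 0.2% |
| 0.195 | 0.975 | 0.585 | 1.0074 | 2.3% |
| 0.199 | 0.995 | 0.597 | 1.0142 | 4.3% |

In each row, slowing servers 2 and 3 to the speed of server 1 makes the ring stable. So does a suitable limit on the batch size. For example, with $\lambda=0.195$ and $\tau_1=\tau_2=\tau_3=2$, condition (13) holds for $b_{\max}\ge79$. By Theorem 4, however, raising this limit indefinitely makes the mean latency diverge.

For an example with measured speeds, we take the fits in [2] for ResNet-50: $\alpha=0.5833$ ms for a Tesla P4 and $\alpha=0.1438$ ms for a Tesla V100. Suppose that both carry a flow of $\Lambda$ jobs per millisecond. Each load is below one up to $\Lambda\approx1.714$. Their sum exceeds one from $\Lambda\approx1.375$, where the loads are only about $0.80$ and $0.20$. For every flow strictly between these two thresholds, Theorem 3, after a change of time unit, gives an unstable network consisting of the two servers and a sufficiently fast third one.

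## 5 Conclusion

We studied single-class networks of servers that take all waiting jobs as one batch and have affine processing times. Loads below one do not guarantee stability, and making servers faster can destabilize a ring of three. A total load below one does guarantee stability, and this constant is the best possible for every number $n\ge3$ of servers. A large enough finite maximum batch size stabilizes the unstable networks, but their mean latency diverges as it grows.

Two questions remain. We have not determined whether a network of two servers can be unstable under Assumption 1. We have also not determined the full stability region of a given network, even for the ring of Theorem 2.
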